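# How many contrast weighted rules make an unbeatable treatment policy?

Claude

*Autonomous unpublished manuscript*

Contrast weighted learning (CWL) selects the treatment rule that does best against its own opposite. We ask how that rule fares against other rules, and how many rules must be mixed before no rule can appreciably beat the mixture. Under the win indicator, no rule in the class beats the CWL rule with probability above 5/8, and treating everyone can come arbitrarily close to this bound. For bounded monotone contrasts and classes of VC dimension $v$, the best lottery over $T$ rules concedes a worst-case margin of order $T^{-2-1/v}$. This exponent is exact for every $v$. When $v$ is at least of order $\log T$, the exact order is $\sqrt{\min(v,T)}/T^2$. We also show that $T$ reweighted CWL fits achieve a margin of order $T^{-3/2}$ for any class, which is optimal. With $n$ patients, of order $n^{1/3}$ fits and $n^{1/4}$ rules suffice for root-$n$ accuracy.

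**KEYWORDS**
contrast function, discrepancy, individualized treatment rule, nontransitivity, von Neumann winner

## 1 | INTRODUCTION

Outcome weighted learning [1] reduces the search for a treatment rule to weighted classification. Guo and Ni [2] made this approach robust by replacing outcomes with contrasts between pairs of patients. Their method, contrast weighted learning (CWL), scores a rule by comparing a patient who follows it with an independent patient who receives the opposite of its recommendation.

The opposite of a good rule is seldom a serious competitor. A confirmatory trial would more likely compare the learned rule with treating everyone, or with another sensible rule. For the difference contrast, the choice of comparator does not affect which rule is best. For robust contrasts it can, because pairwise comparisons of distributions need not be transitive [3]. Every rule may even lose to some other rule. The standard remedy is to randomize among rules, which gives a maximal lottery [4] or von Neumann winner [5]. Each rule in a lottery, however, is a protocol that must be fitted, checked and deployed. How badly can a single CWL rule lose, and how many rules does it take to remove the loss?

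Earlier work falls into two groups. The first learns treatment rules by comparing patients with the same covariates [6,7]. With two treatments, that criterion is additive over covariate values and produces no cycles. It differs from the comparison across patients made by CWL and by an unstratified Mann–Whitney analysis.

The second group studies approximate equilibria. Sampling $T$ strategies from an equilibrium gives an error of order $T^{-1/2}$ [8], with no dependence on the number of candidates in the case of elections [9]. For a class of VC dimension $v$, the methods of Makovoz [10] and Matoušek [11] improve this to $T^{-1/2-1/(2v)}$. General methods using $T$ calls to a classification or linear optimization oracle guarantee order $T^{-1/2}$ at best [5,12]. Cox et al [12] also obtain fast convergence for games of low rank, which, after discretizing the outcome, suggests a rate near $1/T$. Faster rates are known for other oracles and geometries [13,14]. In particular, Karmarkar et al [13] reach $T^{-3/2}$ up to logarithms, but each of their queries returns the payoff of every strategy.

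In this article we determine the exact orders for treatment rules. One CWL fit concedes a net benefit of at most $1/4$, the best $T$ rules concede order $T^{-2-1/v}$, and $T$ fits over an arbitrary class concede order $T^{-3/2}$. Each bound has a matching example. The gains come from two features of CWL: all rules have bounded likelihood ratios relative to coin-flip assignment, and the contrast is monotone.

Several tools are borrowed. Our algorithm combines the decomposition of Cox et al [12] and accuracy certificates [15] with cuts through a mean, as in center-of-gravity methods [16] and Bayes point machines [17]. Our reduction of lottery size combines Makovoz's clustering [10] with Matoušek's chaining and reweighting [11,18], using the partial coloring theorem of Lovett and Meka [19].

Section 2 defines the problem and the algorithm. Section 3 states the results, Section 4 works through an example, and Section 5 discusses limitations. Proofs are in the appendices.

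## 2 | METHODOLOGY

### 2.1 | Contrast weighted learning and the deficit

Let $Z=(X,A,Y)$ consist of covariates, a treatment $A\in\{-1,1\}$ and a real outcome. Write $Y^{(a)}$ for the potential outcomes and $\pi(a,x)=\Pr(A=a\mid X=x)>0$. We assume consistency and no unmeasured confounding.

A measurable contrast $h:\mathbb R^2\to[-1,1]$ is *admissible* if $h(y,y')=-h(y',y)$ and $h$ is nondecreasing in its first argument. After scaling, every bounded contrast allowed in [2] is admissible. Examples are the win indicator $\operatorname{sgn}(y-y')$ and the truncated difference.

A rule is a measurable map $d:\mathcal X\to\{-1,1\}$. A randomized rule $\delta:\mathcal X\to[-1,1]$ treats with probability $\{1+\delta(x)\}/2$. Given a class $\mathcal D$ of rules, a *lottery* is a finite convex combination $\delta=\sum_t\lambda_td_t$ of its members. It is implemented by drawing a rule independently for each patient.

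Let $F_\delta$ be the outcome distribution under $\delta$, and define
$$\Gamma(\delta',\delta)=\iint h(y,y')\,dF_{\delta'}(y)\,dF_\delta(y'),\qquad L(\delta)=\sup_{d\in\mathcal D}\Gamma(d,\delta).$$
We call $L(\delta)$ the *deficit* of $\delta$, and call $\delta$ unbeatable if $L(\delta)\le0$. For the win indicator, $\{1+\Gamma(d,\delta)\}/2$ is the probability that a patient following $d$ does better than an independent patient following $\delta$, counting ties as one half. The CWL value function is $V(d)=\Gamma(d,-d)$.

Let $\mu$ be the law of $Z$ under coin-flip assignment, so that $d\mu=dP/\{2\pi(A,X)\}$. In $L^2(\mu)$, define
$$u_\delta=A\delta(X),\qquad \rho_\delta=1+u_\delta,\qquad (Jf)(z)=\int h(y,y')f(z')\,d\mu(z').$$
Then
$$J^*=-J,\qquad \|u_\delta\|\le1,\qquad \Gamma(\delta',\delta)=\langle\rho_{\delta'},J\rho_\delta\rangle. \tag{1}$$
With data, we replace $\mu$ by the probability measure $\mu_n$ that gives $Z_i$ mass proportional to $1/\pi(A_i,X_i)$.

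### 2.2 | Repeated contrast weighted learning

A *fit* with reference $r\in L^2(\mu)$ and tolerance $\xi\ge0$ returns a rule that maximizes $\langle\rho_d,Jr\rangle$ over $\mathcal D$ to within $\xi$. Under $\mu_n$, this is classification with labels $A_i\operatorname{sgn}(C_i)$ and weights $|C_i|/\pi(A_i,X_i)$, where
$$C_i=\sum_j\frac{h(Y_i,Y_j)\,r(Z_j)}{\pi(A_j,X_j)}.$$
The choice $r=1$ gives CWL with the 0–1 loss. Other choices reweight the comparison patients, possibly with negative weights.

Fix a number of fits $T$ and set $g_1=0$. For $t=1,\dots,T$:

1. Obtain $d_t$ from a fit with reference $1+g_t$.
2. Set $b_t=J(u_{d_t}-g_t)$. If $b_t=0$, stop and return $\hat\delta=d_t$ and $\kappa=0$.
3. Let $S_t=\{g:\langle b_j,g-g_j\rangle\ge0\text{ for all }j\le t\}$. Let $g_{t+1}$ be the mean of the Gaussian law $N(0,4T^{-1}I)$ on $\operatorname{span}(b_1,\dots,b_t)$, conditioned on $S_t$.

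Finally, solve the convex program
$$\kappa=\min_{\lambda_t\ge0,\ \sum_t\lambda_t=1}\Big\{\Big\|\sum_t\lambda_tb_t\Big\|-\sum_t\lambda_t\langle b_t,g_t\rangle\Big\}, \tag{2}$$
and return $\hat\delta=\sum_t\lambda_td_t$ with the minimizing weights. The class $\mathcal D$ enters only through the $T$ fits.

## 3 | THEORETICAL PROPERTIES

The contrast is admissible unless stated otherwise. The letters $c$ and $C$ denote positive absolute constants.

### 3.1 | One fit

**Theorem 1** (Deficit of CWL). *For rules $d,e$ with $p=\Pr\{d(X)\ne e(X)\}$,*
$$\Big|\Gamma(d,e)-\frac{V(d)-V(e)}2\Big|\le p(1-p).$$
*Hence any maximizer $d^*$ of $V$ over $\mathcal D$ has $L(d^*)\le1/4$. For the win indicator this constant cannot be reduced, even if $\mathcal D$ contains all rules and $d^*$ is unique.*

The inequality is proved in Appendix A, and Section 4 shows sharpness.

### 3.2 | Number of fits

**Theorem 2** (Convergence rate). *For any probability measure $\mu$ and any class $\mathcal D$, repeated CWL satisfies*
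$$\sup_{d\in\mathcal D}\langle\rho_d,J\rho_{\hat\delta}\rangle\le\kappa+\xi,\qquad \kappa\le768\,T^{-3/2}.$$

The proof is in Appendix B. The bound does not depend on the size of the class, the sample size or the number of outcome levels.

### 3.3 | Number of rules

For a class of limited complexity, most rules in a lottery can be discarded once the rest are reweighted.

**Theorem 3** (Thinning). *Let $\mu$ be any probability measure and let $\mathcal D$ have VC dimension at most $v$, where $1\le v<\infty$. For every lottery $\delta$ and every $T\ge1$, there is a lottery $\delta'$ on at most $T$ of the rules of $\delta$ such that*
$$\sup_{d\in\mathcal D}|\langle\rho_d,J(\rho_\delta-\rho_{\delta'})\rangle|\le C\sqrt v\,T^{-2-1/v}.$$

Define
$$\Lambda(T,v)=\sup\ \inf\{L(\delta):\delta\text{ is a lottery on at most }T\text{ rules of }\mathcal D\}.$$
The supremum is over distributions, admissible contrasts and classes of VC dimension at most $v$. The value $v=\infty$ allows all classes.

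**Theorem 4** (Optimal lottery size). *For all $T\ge1$:*

*(a) $\Lambda(T,v)\le C\min\{\sqrt v\,T^{-2-1/v},\,T^{-3/2}\}$ for all $v\ge1$.*

*(b) For each integer $v\ge1$, $\Lambda(T,v)\ge c_vT^{-2-1/v}$, where $c_v>0$ depends only on $v$.*

*(c) If $100+4\log_2T\le v\le\infty$, then $\Lambda(T,v)\ge c\sqrt{\min(v,T)}\,T^{-2}$.*

*Both lower bounds hold for the win indicator with an ordinal outcome.*

Appendix C proves Theorem 3 and part (a). Appendix D proves parts (b) and (c).

Thus, in the worst case, of order $\varepsilon^{-v/(2v+1)}$ rules are necessary and sufficient for deficit $\varepsilon$ when $v$ is fixed. For arbitrary classes the order is $\varepsilon^{-2/3}$. In particular, no method that mixes the results of $T$ fits can improve the rate in Theorem 2, whether or not it is randomized.

For deterministic methods that access the class only through fits, the rate $T^{-3/2}$ is optimal even for small classes. Run such a method on the example for $v=\infty$. Then delete all rules except its $T$ answers and one best challenger to its output. The answers remain valid and the deficit is unchanged, although at most $T+1$ rules remain.

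### 3.4 | Finite samples

**Theorem 5** (Statistical accuracy). *Suppose that $Z_1,\dots,Z_n$ are i.i.d., that $\pi\ge\eta>0$ is known, and that $\mathcal D$ is pointwise measurable with VC dimension at most $v$, where $1\le v<\infty$. Under $\mu_n$, run repeated CWL with $\lceil(\eta n/v)^{1/3}\rceil$ fits, and thin the result to at most $\lceil(\eta n)^{v/(4v+2)}\rceil$ rules. The resulting lottery $\tilde\delta$ satisfies*
$$E\,L(\tilde\delta)\le C\sqrt{\frac v{\eta n}}+\xi.$$

The proof is in Appendix E. For a binary outcome and the win indicator, $L$ is the usual regret, whose minimax order under fixed overlap is $\sqrt{v/n}$ [20]. Guarding against every competing rule therefore costs nothing in the statistical rate, and never needs more than $\lceil n^{1/4}\rceil$ rules.

### 3.5 | Multivariate outcomes

Guo and Ni suggest extending CWL to multivariate outcomes. The exponent changes already in dimension two.

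**Proposition 1.** *For any antisymmetric contrast with $|h|\le1$, on any outcome space, Theorem 2 holds with $\kappa\le128/T$. Conversely, for each $T$ there are a bivariate outcome distribution, a class of rules and a coordinatewise monotone contrast of this kind for which every lottery on $T$ rules has deficit at least $1/(2560\,T)$.*

The two parts are proved in Appendices B and D.

## 4 | A WORKED EXAMPLE

Consider two equally common strata and the win indicator, with $0<\theta<1/2$.

| Stratum | Control outcome | Treatment outcome |
|---|---|---|
| 1 | 2 | 4 |
| 2 | 3 | 5 with probability $\theta$, otherwise 1 |

Let $d_{\rm all}$ treat everyone and let $d^*$ treat only stratum 1. Direct calculation gives
$$V(d_{\rm all})=\theta,\qquad V(d^*)=1-\theta,\qquad \Gamma(d_{\rm all},d^*)=\theta-\tfrac14.$$
The other two rules are the opposites of these and have negative values. Hence $d^*$ is the unique CWL rule, and $\Gamma(d_{\rm all},d^*)\to1/4$ as $\theta\uparrow1/2$. This proves sharpness in Theorem 1.

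At $\theta=0.49$, the CWL rule wins 75.5% of comparisons with its opposite and only 38% of comparisons with treating everyone. This happens although it chooses the winning treatment within each stratum.

The CWL rule need not make that choice in general. Change the control outcome in stratum 1 to 3.5. Then $V(d_{\rm all})=\theta$ and $V(d^*)=1/2-\theta$. For $1/4<\theta<1/2$, CWL treats stratum 2, where $E\{h(Y^{(1)},Y^{(-1)})\mid X\}=2\theta-1<0$. The description of the CWL rule by the sign of this conditional contrast in [2, Appendix B] thus needs further assumptions. Our results do not use it.

## 5 | DISCUSSION

A single CWL fit can lose substantially to a simple competitor, but the loss falls quickly as rules are mixed. The proof of Theorem 3 accounts for the exponent. Partial coloring contributes one factor $1/T$, and monotonicity of the contrast contributes another. The VC dimension contributes $T^{-1/(2v)}$ twice, once for the rules in the lottery and once for their challengers.

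The results have several limitations. They are worst-case statements with large constants, and we report no simulations or data analysis. In practice, the computed certificate $\kappa$ should be used in place of its upper bound. If a surrogate loss is used in the fits, its excess 0–1 error enters through $\xi$. Thinning uses nets of the class, and so needs more access to it than fits provide. The deficit compares populations and does not measure benefit to an individual patient.

Some questions remain open. The hard classes depend on $T$, so a particular class, such as linear rules, might allow a better exponent. We have not determined the exact dependence on $v$ when $v$ grows more slowly than $\log T$, or the optimal number of fits for fixed $v$.

## APPENDIX A. PROOF OF THEOREM 1

By (1), $V(d)=2\langle u_d,J1\rangle$ and
$$\Gamma(d,e)-\frac{V(d)-V(e)}2=\langle u_d,Ju_e\rangle=E\{d(X)e(X')K\}.$$
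Here primes denote an independent patient, and
$$4K=\{h(Y^{(1)},Y'^{(1)})-h(Y^{(-1)},Y'^{(1)})\}-\{h(Y^{(1)},Y'^{(-1)})-h(Y^{(-1)},Y'^{(-1)})\}.$$
By monotonicity, the two braces both lie in $[0,2]$ or both lie in $[-2,0]$. Thus $|K|\le1/2$.

Exchanging the patients changes the sign of $K$, so the expectation equals
$$\tfrac12E\big[\{d(X)e(X')-d(X')e(X)\}K\big].$$
The brace vanishes unless exactly one of $X,X'$ lies in $\{d\ne e\}$. This event has probability $2p(1-p)$, and on it the brace is $\pm2$. The bound follows. ∎

## APPENDIX B. PROOF OF THEOREM 2

Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

**Lemma 1.** *For any $\mu$ and any kernel with $|h|\le1$, $\sigma_j(J)\le j^{-1/2}$. If $h$ is admissible, then $\sigma_j(J)\le3/(\sqrt2\,j)$.*

*Proof.* The first claim holds because the Hilbert–Schmidt norm of $J$ is at most one.

For the second, let $Q$ be the quantile function of $Y$ under $\mu$. The kernel $h(Q(s),Q(s'))$ on $(0,1)^2$ has the same nonzero singular values as $J$. Averaging it in $s$ over each of $k$ equal intervals gives a kernel of rank at most $k$. For fixed $s'$, the oscillations $o_1,\dots,o_k$ on these intervals sum to at most 2. The squared $L^2$ error is therefore at most $\sum_io_i^2/(4k)\le1/k$.

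Hence $\sum_{j>k}\sigma_j^2\le1/k$, and $\sigma_j^2\le1/\{k(j-k)\}$ for $j>k$. For $j\ge2$, take $k=\lfloor j/2\rfloor$, for which $k(j-k)\ge2j^2/9$. For $j=1$, use the first claim. ∎

We use three published facts.

- A closed half-space containing the mean of a log-concave density has probability at least $1/e$ [21].
- A centered Gaussian vector $W$ satisfies $\Pr(\max_t|W_t|\le a)\ge\prod_t\Pr(|W_t|\le a)$ [22].
- For compact operators, $\prod_{j\le k}\sigma_j(JR)\le\prod_{j\le k}\sigma_j(J)\sigma_j(R)$. Consequently, $\sum_jf(\sigma_j(JR))\le\sum_jf(\sigma_j(J)\sigma_j(R))$ whenever $f(0)=0$ and $f(e^x)$ is nonnegative, convex and increasing [23].

**Step 1: the certificate.** Put $r_t=1+g_t$. For $d\in\mathcal D$, antisymmetry and the definition of a fit give
$$\begin{aligned}
\langle b_t,u_d-g_t\rangle&=\langle J(\rho_{d_t}-r_t),\rho_d-r_t\rangle\\
&=\langle\rho_d,J\rho_{d_t}\rangle+\langle\rho_{d_t}-\rho_d,Jr_t\rangle\ \ge\ \langle\rho_d,J\rho_{d_t}\rangle-\xi.
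\end{aligned}$$
This settles the case $b_t=0$. Otherwise, average with the weights from (2) and use $\|u_d\|=1$ to obtain $\langle\rho_d,J\rho_{\hat\delta}\rangle\le\kappa+\xi$.

It remains to show that if $\sigma_j(J)\le Bj^{-\alpha}$ for all $j$, with $\alpha\in\{1/2,1\}$, then
$$\kappa\le16B(8/T)^{\alpha+1/2}. \tag{3}$$
By Lemma 1, this gives both $768\,T^{-3/2}$ and the bound $128/T$ in Proposition 1.

**Step 2: the probability that survives the cuts.** Work in $\mathcal H=\operatorname{span}(b_1,\dots,b_T)$, with $\gamma=N(0,4T^{-1}I)$ and $S_0=\mathcal H$. Adding independent centered coordinates does not change the conditional means, so $g_t$ is the mean of $\gamma(\cdot\mid S_{t-1})$. Applying the first fact to both sides of each cut gives
$$3^{-t}\le\gamma(S_t)\le(2/3)^t. \tag{4}$$

For the same reason, the half-space $\{g:\langle g,g_t\rangle\ge\|g_t\|^2\}$ has $\gamma$-measure at least $3^{-t}$. Its measure is also at most $\exp(-T\|g_t\|^2/8)$. Thus $\|g_t\|^2\le8\log3<9$.

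Let $R:\mathbb R^T\to L^2(\mu)$ have columns $u_{d_t}-g_t$. They have norm at most 4, so $\sigma_j(R)\le4\sqrt{T/j}$. The columns of $JR$ are the $b_t$.

**Step 3: a small-ball bound.** Put $\beta=2\alpha+1$ and
$$\tau=4B\sqrt T\,(8/T)^{\beta/2},\qquad \Sigma=\tau^{-2}\sum_tb_tb_t^*.$$
By the third fact,
$$\log\det(I+\Sigma)\le\sum_{j\ge1}\log\Big\{1+\Big(\frac T{8j}\Big)^\beta\Big\}\le\frac T8\int_0^\infty\log(1+s^{-\beta})\,ds\le0.454\,T.$$
The last step uses the value $\pi/\sin(\pi/\beta)$ of the integral, which is below $3.63$ for $\beta\in\{2,3\}$.

On $\mathcal H$, the density of $N(0,I)$ is at least $\det(I+\Sigma)^{-1/2}$ times that of $N(0,(I+\Sigma)^{-1})$. Under the latter law, each $\langle b_t,\cdot\rangle$ has variance at most $\tau^2$, because $I+\Sigma\succeq\tau^{-2}b_tb_t^*$. By the second fact, all $T$ of them lie in $[-2\tau,2\tau]$ with probability at least $e^{-0.047T}$. After rescaling, the symmetric set
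$$O=\{g\in\mathcal H:|\langle b_t,g\rangle|\le4\tau/\sqrt T\text{ for all }t\}$$
has $\gamma(O)\ge e^{-0.227T-0.047T}=e^{-0.274T}$.

**Step 4: conclusion.** The minimax theorem applied to (2) gives $g^\circ\in\mathcal H$ with $\|g^\circ\|\le1$ and $\langle b_t,g^\circ-g_t\rangle\ge\kappa$ for every $t$.

If (3) fails, then $\kappa>4\tau/\sqrt T$, and so $g^\circ+O\subseteq S_T$. By symmetry of $O$,
$$\gamma(S_T)\ge e^{-T\|g^\circ\|^2/8}\int_O\cosh\big(T\langle g^\circ,g\rangle/4\big)\,d\gamma(g)\ge e^{-0.399T}.$$
This contradicts (4), since $\log(3/2)>0.405$. ∎

## APPENDIX C. PROOFS OF THEOREMS 3 AND 4(a)

We use two published results.

*Packing* [24]. For $0<\epsilon\le1$, a class of VC dimension at most $v$ contains at most $e(v+1)(2e/\epsilon)^v$ rules whose pairwise disagreement probabilities exceed $\epsilon$. Since $\|\rho_d-\rho_{d'}\|^2=4\mu(d\ne d')$, the set $\mathcal R=\{\rho_d:d\in\mathcal D\}$ has an $\epsilon$-net of size at most $(11/\epsilon)^{2v}$ for every $0<\epsilon\le11$.

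*Partial coloring* [19]. Let $w_1,\dots,w_s\in\mathbb R^m$ and $c_1,\dots,c_s\ge0$ satisfy $\sum_i\exp(-c_i^2/16)\le m/16$. Then some $\chi\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|\langle w_i,\chi\rangle|\le c_i\|w_i\|$ for all $i$. This form follows by compactness on letting the approximation parameter in [19] tend to zero.

The left side in Theorem 3 is always at most 4, so we may assume $T\ge160$. Suppose that $\delta=\sum_{i=1}^N\lambda_id_i$ has $N>T$ positive weights. We will remove at least $N/8$ rules while changing every payoff by at most $C\sqrt v\,N^{-2-1/v}$.

**Step 1: nets.** Let $\mathcal I$ index the $m=\lceil N/2\rceil$ smallest weights. Each is at most $2/N$. Put
$$k=\lfloor m/80\rfloor\ge N/320,\qquad \epsilon_j=11\cdot2^{-j}k^{-1/(2v)}.$$
For $j\ge0$, choose an $\epsilon_j$-net $\mathcal N_j\subseteq\mathcal R$ with $|\mathcal N_j|\le4^{jv}k$. For $i\in\mathcal I$, let $\bar\rho_i$ be a point of $\mathcal N_0$ nearest to $\rho_{d_i}$. For $\chi\in\mathbb R^{\mathcal I}$, define
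$$M\chi=J\sum_{i\in\mathcal I}\chi_i\lambda_i\rho_{d_i},\qquad R\chi=\sum_{i\in\mathcal I}\chi_i\lambda_i(\rho_{d_i}-\bar\rho_i).$$
The squared Hilbert–Schmidt norm of $R$ is at most $4\epsilon_0^2/N$. By Lemma 1,
$$\sigma_{2k+1}(JR)\le\sigma_{k+1}(J)\,\sigma_{k+1}(R)\le\tau:=\frac{6\epsilon_0}{k\sqrt{Nk}}\le\frac{C\epsilon_0}{N^2}.$$

**Step 2: exact constraints.** Let $U$ be the subspace of vectors $\chi$ such that:

1. $\sum_{i:\bar\rho_i=f}\chi_i\lambda_i=0$ for every $f\in\mathcal N_0$;
2. $\langle f,M\chi\rangle=0$ for every $f\in\mathcal N_0$;
3. $\chi$ is orthogonal to the first $2k$ right singular vectors of $JR$.

Its codimension is at most $4k$. On $U$, the first condition gives $M=JR$, and the third then gives $\|M\chi\|\le\tau\|\chi\|$. Hence $\|P_UM^*\|\le\tau$, where $P_U$ is the orthogonal projection onto $U$.

**Step 3: chaining.** Choose $j_*$ with $2^{j_*}\ge\sqrt m$. For $1\le j\le j_*$ and $f\in\mathcal N_j$, choose a parent $f^-\in\mathcal N_{j-1}$ with $\|f-f^-\|\le\epsilon_{j-1}$.

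Apply partial coloring to two families of vectors. The first is an orthonormal basis of $U^\perp$, with thresholds zero. The second consists of the vectors $P_UM^*(f-f^-)$, with threshold $4\sqrt{jv\log8}$ at level $j$. The hypothesis holds because
$$4k+\sum_{j\ge1}4^{jv}k\,8^{-jv}\le5k\le m/16.$$
The resulting $\chi$ lies in $U$.

Given $\rho\in\mathcal R$, start at a nearest point of $\mathcal N_{j_*}$ and follow parents down to $\mathcal N_0$. The last point contributes zero by the second condition. Therefore
$$|\langle\rho,M\chi\rangle|\le\epsilon_{j_*}\tau\sqrt m+\sum_{j=1}^{j_*}4\sqrt{jv\log8}\;\tau\epsilon_{j-1}\le C\sqrt v\,\tau\epsilon_0\le C\sqrt v\,N^{-2-1/v}. \tag{5}$$

**Step 4: reweighting.** Replacing $\chi$ by $-\chi$ if necessary, at least $m/4\ge N/8$ coordinates equal $-1$. Replace $\lambda_i$ by $\lambda_i(1+\chi_i)$ for $i\in\mathcal I$. The weights remain nonnegative, and they sum to one by the first condition. At least $N/8$ of them vanish, and (5) bounds the change in every payoff.

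Repeat until at most $T$ rules remain. The successive values of $N$ exceed $T$, and each is at most $7/8$ of the previous one. The errors therefore sum to at most $C\sqrt v\,T^{-2-1/v}$. This proves Theorem 3.

For Theorem 4(a), the bound $CT^{-3/2}$ follows from Theorem 2. That theorem also supplies lotteries of arbitrarily small deficit, and thinning them gives the other bound. ∎

## APPENDIX D. LOWER BOUNDS

Throughout, $X$ is uniform on $\{1,\dots,m\}\times\{1,2\}$. A randomized rule is thus a pair $\delta=(\delta_1,\delta_2)$ of vectors in $[-1,1]^m$. A dot denotes the Euclidean inner product.

**Lemma 2.** *For every $z=(z_1,z_2)\in[-1,1]^{2m}$, there are ordinal potential outcomes such that, under the win indicator,*
$$\Gamma(\delta',\delta)=\frac{(\delta_1'-z_1)\cdot(\delta_2-z_2)-(\delta_1-z_1)\cdot(\delta_2'-z_2)}{192\,m^2}. \tag{6}$$

*Proof.* Let $\nu=(1,1,1,1)/4$, $\phi=(1,-1,-1,1)$ and $\psi=(1,-3,3,-1)$. Strata $(j,1)$ and $(j,2)$ have outcomes in the block $\{4j+1,\dots,4j+4\}$. Under treatment $a$, their probability vectors are, respectively,
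$$\nu+(a-z_{1j})\phi/8\qquad\text{and}\qquad\nu+(a-z_{2j})\psi/24.$$
Both are nonnegative and sum to one.

Under any $\delta$, each block has probability $1/m$, so comparisons between different blocks cancel. The conditional law in block $j$ is
$$\nu+(\delta_{1j}-z_{1j})\phi/16+(\delta_{2j}-z_{2j})\psi/48.$$
The antisymmetric matrix $S=(\operatorname{sgn}(i-i'))_{i,i'\le4}$ satisfies $\phi\cdot S\nu=\psi\cdot S\nu=0$ and $\phi\cdot S\psi=4$. Summing the comparisons within blocks gives (6). ∎

**Proof of Theorem 4(b).** We use finite projective spaces, a classical source of lower bounds in discrepancy theory. Let $q$ be the least power of two with $q^v\ge6T$. The $v$-dimensional projective space over $\mathbb F_q$ has $m=1+q+\dots+q^v$ points and $m$ hyperplanes, with $6T\le m\le2q^v$. Its hyperplane-by-point incidence matrix $D$ satisfies
$$DD^\top=q^{v-1}I+\frac{q^{v-1}-1}{q-1}\mathbf 1\mathbf 1^\top.$$

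For each hyperplane $H$ and $i\in\{1,2\}$, let $d_{H,i}$ treat exactly $H\times\{i\}$. Let $\mathcal D$ consist of these rules. A shattered set lies in one hyperplane of one copy. If it has at least two points, each of them is outside the span of the others. Hence the VC dimension is at most $v$.

Form $\lfloor m/2\rfloor$ disjoint pairs of hyperplanes. Define a lottery $z$ by giving weight $1/(2m)$ to each $d_{H,1}$ and weight $\beta_H^*$ to $d_{H,2}$. Here $\beta_H^*=1/(2\lfloor m/2\rfloor)\ge1/m$ if $H$ is the first member of a pair, and $\beta_H^*=0$ otherwise. Apply Lemma 2 with this $z$.

Let $\delta$ be a lottery on at most $T$ rules, with weight $\beta_H$ on $d_{H,2}$. Then $\delta_2-z_2=2D^\top(\beta-\beta^*)$, and (6) gives
$$\Gamma(d_{H,1},\delta)=\frac{q^{v-1}}{48m^2}(\beta_H-\beta_H^*)+K_\delta,$$
where $K_\delta$ does not depend on $H$.

At least $\lfloor m/2\rfloor-T\ge m/4$ pairs $(H,H')$ have $\beta_H=\beta_{H'}=0$. For each such pair,
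$$|\Gamma(d_{H,1},\delta)|+|\Gamma(d_{H',1},\delta)|\ge\frac{q^{v-1}}{48m^3}.$$
By (6), $\Gamma(z,\delta)=0$. So $\Gamma(d,\delta)$ has mean zero when $d$ is drawn from the lottery $z$, and its maximum is at least half its mean absolute value. Thus
$$L(\delta)\ge\frac1{4m}\sum_H|\Gamma(d_{H,1},\delta)|\ge\frac{q^{v-1}}{768m^3}\ge\frac{q^{-2v-1}}{6144}.$$
Since $q\le2(6T)^{1/v}$, the claim follows. ∎

The remaining bounds use a standard embedding of Kashin type.

**Lemma 3.** *If $W\subseteq\mathbb R^l$ is a subspace of dimension at most $k$ and $N\ge50k$, some $N\times l$ sign matrix $G$ satisfies $\|Gw\|_1\ge N\|w\|_2/4$ for all $w\in W$.*

*Proof.* Take independent uniform signs. For a unit vector $w$, each entry of $Gw$ has second moment one and fourth moment at most three. By Hölder's inequality, its mean absolute value is at least $1/\sqrt3$. Symmetrization and contraction give
$$E\sup_{w\in W,\ \|w\|_2=1}\frac{E\|Gw\|_1-\|Gw\|_1}N\le2\sqrt{k/N}.$$
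The claim follows because $1/\sqrt3-2/\sqrt{50}>1/4$. ∎

**Proof of Theorem 4(c).** Let $k=\min\{T,\lfloor v/100\rfloor\}$, and choose a power of two $p$ with $2T\le kp\le4T$. Let $G$ be a $50k\times k$ matrix from Lemma 3 for $W=\mathbb R^k$, with columns $G_i$. Let $w_1,\dots,w_p$ be the rows of a Hadamard matrix of order $p$. Put $m=50kp$ and
$$\mathcal A=\{G_i\otimes w_l:i\le k,\ l\le p\},\qquad \mathcal B=\{s\otimes w_l:s\in\{-1,1\}^{50k},\ l\le p\}.$$
The class $\mathcal D=(\mathcal A\cup-\mathcal A)\times\mathcal B$ has at most $32T^22^{50k}\le2^v$ rules, so its VC dimension is at most $v$. Apply Lemma 2 with $z_1$ equal to the average of $\mathcal A$ and $z_2=0$.

If $\delta$ combines at most $T$ rules, then
$$\delta_1-z_1=\sum_{l=1}^p(G\zeta_l)\otimes w_l,\qquad \zeta_l\in\mathbb R^k,$$
where at least half of the $kp$ coefficients equal $-1/(kp)$. Some $l$ therefore has $\|\zeta_l\|_2\ge\sqrt{k/2}/(kp)$.

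Choose $s$ with $s\cdot G\zeta_l=-\|G\zeta_l\|_1$. The challenger $(z_1,s\otimes w_l)$ is a lottery over $\mathcal D$, so (6) gives
$$L(\delta)\ge\frac{p\|G\zeta_l\|_1}{192m^2}\ge\frac{\|\zeta_l\|_2}{768m}\ge\frac{\sqrt{k/2}}{38400(kp)^2}\ge\frac{10^{-6}\sqrt k}{T^2}.$$
Finally, $k\ge\min(v,T)/200$. ∎

**Proof of the lower bound in Proposition 1.** Use the preceding class and $z_1$ with $k=2T$, $p=1$ and $m=100T$. For a lottery on at most $T$ rules, $\delta_1-z_1=G\zeta$ with $\|\zeta\|_2\ge1/(2\sqrt T)$. Hence
$$\|\delta_1-z_1\|_2\ge\|G\zeta\|_1/\sqrt m\ge5/4.$$
Let $K$ be an $m\times m$ sign matrix from Lemma 3 for the column space of $G$.

Choose distinct points $y(x,s)$, for $x\in\mathcal X$ and $s=\pm1$, on the line $y_1+y_2=0$ in $\mathbb R^2$. A patient with covariate $x$ has outcome $y(x,s)$. Under treatment $a$, the sign $s$ has mean $(a-z_{1j})/2$ if $x=(j,1)$, and equals $a$ if $x=(l,2)$.

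Define
$$h\{y((j,1),s),\,y((l,2),s')\}=ss'K_{lj},$$
and extend antisymmetrically. For all other pairs, let $h(y,y')=\operatorname{sgn}(y_1+y_2-y_1'-y_2')$. This contrast is coordinatewise monotone, because increasing a coordinate strictly increases the sum.

For the challenger $(z_1,b)$ with $b\in\{-1,1\}^m$, direct calculation gives
$$\Gamma((z_1,b),\delta)=-\frac{b\cdot K(\delta_1-z_1)}{8m^2}.$$
Maximizing over $b$,
$$L(\delta)\ge\frac{\|K(\delta_1-z_1)\|_1}{8m^2}\ge\frac{5/4}{32m}=\frac1{2560\,T}.\qquad∎$$

## APPENDIX E. PROOF OF THEOREM 5

Let $\Gamma_n$ denote the inner product in (1) computed under $\mu_n$. Theorems 2 and 3, with the stated numbers of fits and rules, give
$$\sup_{d\in\mathcal D}\Gamma_n(d,\tilde\delta)\le\xi+C\sqrt{v/(\eta n)}.$$
Since $\Gamma$ and $\Gamma_n$ are affine in each argument, it suffices to bound $\sup_{d,e\in\mathcal D}|\Gamma_n(d,e)-\Gamma(d,e)|$.

Replace $\mu_n$ by $\mu$ in one argument at a time. As $0\le\rho_d\le2$ and $h$ is antisymmetric, the supremum is at most
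$$4\sup_{d,y}\big|(\mu_n-\mu)\{\rho_d\,h(Y,y)\}\big|.$$
We have $h(Y,y)=-1+\int_{-1}^1I\{h(Y,y)>s\}\,ds$. By monotonicity, each event in the integral has the form $\{Y\in B\}$ for an upper half-line $B$, possibly empty or all of $\mathbb R$. The display is thus at most $12\sup_{f\in\mathcal F}|(\mu_n-\mu)f|$, where $\mathcal F$ consists of the functions $2I\{A=d(X),\,Y\in B\}$.

Let $P_n$ be the empirical measure and $w=1/\{2\pi(A,X)\}$. Then $Ew=1$, $Ew^2\le1/(2\eta)$, and
$$(\mu_n-\mu)f=(P_n-P)(wf)+(1-P_nw)\,\mu_nf.$$
The sets defining $\mathcal F$ have VC dimension at most $Cv$. The maximal inequality for VC classes [25, Theorems 2.6.7 and 2.14.1] gives
$$E\sup_{f\in\mathcal F}|(P_n-P)(wf)|\le C\sqrt{v\,Ew^2/n}.$$
Finally, $|\mu_nf|\le2$ and $E|1-P_nw|\le\sqrt{Ew^2/n}$. Combining these bounds proves the theorem. ∎
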